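# Short Proofs of $\mathcal H$-Consistency Bounds for Multi-Class Abstention and Multi-Expert Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can avoid costly mistakes by abstaining or by deferring to an expert. Such systems are trained with surrogate losses, which the thesis of Mao (2025) justifies through $\mathcal H$-consistency bounds. We give short, self-contained proofs of its principal bounds.

For cross-entropy score-based abstention, we obtain the theorem, with the same constants, by integrating a linear function. The proof computes no minimizer and uses neither Pinsker's inequality nor a series expansion. For predictor-rejector abstention, one Cauchy–Schwarz argument replaces twelve cases and gives constants that do not grow with the number of classes. We also derive the leading bounds for single-stage, two-stage and regression deferral.

## 1 Introduction

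A wrong prediction often costs more than declining to answer or consulting a stronger model. The losses that express this trade-off are discontinuous, so a learner minimizes a surrogate. How much of the guarantee for the surrogate carries over to the original loss, and how much work does it take to prove this?

Learning with abstention goes back to Chow (1970). In the *predictor-rejector formulation* of Cortes et al. (2016), a separate function decides when to abstain. Ni et al. (2019) asked whether this formulation has consistent multi-class surrogates. In the *score-based formulation* (Mozannar and Sontag, 2020; Cao et al., 2022), abstention is an extra label. Mao (2025), building on Mao et al. (2023c, 2024a–d), analyzes both formulations and their multi-expert extensions using the $\mathcal H$-consistency bounds of Awasthi et al. (2022).

The thesis does not designate a single main theorem. We take as its main results the two abstention bounds that assume no consistency property of another loss. One is its first theorem, on cross-entropy score-based surrogates. The other is its theorem on single-stage predictor-rejector surrogates, which answers Ni et al. We also treat the leading theorem of each deferral chapter.

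The existing proof of the cross-entropy theorem has four parameter regimes. In three of them, it computes the optimal perturbation of two scores, minimizes the result over those scores, and bounds what remains by Pinsker's inequality or a Taylor estimate for power means. One can instead normalize the weights and invoke the classification bound of Mao et al. (2023a), as recent work on deferral does (Duy et al., 2026). That bound, however, is also obtained by computing an exact transformation and then expanding it. The variational characterization of Mao et al. (2023b) likewise leaves an optimization problem to solve. We show that these computations can be skipped.

Several of our ingredients are borrowed. Perturbing two coordinates with a fixed sum is the idea of Mao et al. (2023a), and our choice of perturbation for $\mu\ge2$ is that of the thesis. Writing a regret as an integral is standard for proper losses (Reid and Williamson, 2011), as is completing the square for the exponential loss (Zhang, 2004). Tan and Zhang (2022) relate hinge-like losses to losses on the simplex. The weight normalization in Section 5 comes from Cao et al. (2022) and the thesis.

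Our contributions are as follows.

- A proof of the cross-entropy theorem from one linear lower bound on a derivative, valid for all $\mu\in[0,2)$, together with one line for $\mu\ge2$ (Section 3).
- A single proof for the three predictor-rejector surrogates, with stronger bounds (Section 4).
- Short derivations of the deferral bounds (Section 5). The simplification here is more modest, since the underlying reduction is the known one.

The proofs use no external consistency result.

## 2 Preliminaries

Let $\mathcal X$ be the input space and $\mathcal Y=[n]$, $n\ge2$, the label set. With $x$ fixed, we write $p_y=\mathbb P(Y=y\mid X=x)$. A scoring function $h$ on a finite set of actions selects an action $\mathsf h(x)$ of highest score, with ties broken by any fixed rule. Expectations are assumed to exist and be finite.

**Hypothesis sets.** A set $\mathcal H$ of scoring functions on $N$ actions is *symmetric* if, at each $x$, its scores vary independently over a common set of values. It is *complete* if each score can take every real value. Together, these properties say that $\{h(x,\cdot):h\in\mathcal H\}=\mathbb R^N$ for all $x$.

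**Minimizability gaps.** For a loss $\mathsf L$, let $\mathcal E_{\mathsf L}(h)$ be the expected loss and $\mathcal C_{\mathsf L}(h,x)=\mathbb E[\mathsf L(h,x,Y)\mid X=x]$ the conditional risk. Denote their infima over $\mathcal H$ by $\mathcal E^*_{\mathsf L}(\mathcal H)$ and $\mathcal C^*_{\mathsf L}(\mathcal H,x)$. The *minimizability gap* is $\mathcal M_{\mathsf L}(\mathcal H)=\mathcal E^*_{\mathsf L}(\mathcal H)-\mathbb E_x[\mathcal C^*_{\mathsf L}(\mathcal H,x)]$. The *calibration gap* is $\Delta\mathcal C_{\mathsf L}=\mathcal C_{\mathsf L}(h,x)-\mathcal C^*_{\mathsf L}(\mathcal H,x)$.

**$\mathcal H$-consistency bounds.** We abbreviate
$$
\operatorname{Reg}_{\mathsf L}(h)=\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H)=\mathbb E_x[\Delta\mathcal C_{\mathsf L}].
$$
For a non-decreasing concave $\Gamma:\mathbb R_+\to\mathbb R_+$, Jensen's inequality gives
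$$
\Delta\mathcal C_{\mathsf L'}\le\Gamma(\Delta\mathcal C_{\mathsf L})\ \text{ for all }x
\quad\Longrightarrow\quad
\operatorname{Reg}_{\mathsf L'}(h)\le\Gamma(\operatorname{Reg}_{\mathsf L}(h)).\tag{1}
$$
When the inequality on the right holds for all $h\in\mathcal H$ and all distributions, it is called an *$\mathcal H$-consistency bound*. The same notation applies to pairs of functions.

## 3 Score-Based Multi-Class Abstention

### 3.1 Surrogate Losses

Action $n+1$ stands for abstention, at a cost $c\in(0,1)$:
$$
\mathsf L_{\rm abs}(h,x,y)=1_{\mathsf h(x)\ne y}1_{\mathsf h(x)\ne n+1}+c\,1_{\mathsf h(x)=n+1}.
$$
Let $s_y=e^{h(x,y)}/\sum_{y'}e^{h(x,y')}$ be the softmax over all actions. For $\mu\ge0$, the cross-entropy (comp-sum) loss is
$$
\ell_\mu(h,x,y)=\varphi(s_y),\qquad \varphi(s)=\int_s^1t^{\mu-2}\,dt .
$$
This equals $(s_y^{\mu-1}-1)/(1-\mu)$ for $\mu\ne1$, and $-\log s_y$ for $\mu=1$. The abstention surrogate is
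$$
\mathsf L_\mu(h,x,y)=\ell_\mu(h,x,y)+(1-c)\,\ell_\mu(h,x,n+1).
$$

### 3.2 $\mathcal H$-Consistency Bounds

Define the non-decreasing concave functions
$$
\Gamma_{\mu,N,B}(t)=
\begin{cases}
\sqrt{B\,2^\mu(2-\mu)\,t}&\mu\in[0,1),\\
\sqrt{2B\,N^{\mu-1}\,t}&\mu\in[1,2),\\
(\mu-1)N^{\mu-1}\,t&\mu\ge2.
\end{cases}
$$

**Theorem 1 (Cross-entropy score-based surrogates; Mao, 2025).** *Let $\mathcal H$ be symmetric and complete. For every $\mu\ge0$, every $h\in\mathcal H$ and every distribution,*
$$
\operatorname{Reg}_{\mathsf L_{\rm abs}}(h)\le\Gamma_{\mu,\,n+1,\,2-c}\big(\operatorname{Reg}_{\mathsf L_\mu}(h)\big).
$$

Appendix A contains the proof. We move softmax mass from the selected action to the best one. For $\mu<2$, the rate at which the surrogate risk falls is bounded below by a linear function, and the area under that line gives exactly the stated constant.

The argument needs only that the softmax ranges over all positive probability vectors. This remains true if one score is frozen. Applied with $B=1$ to ordinary classification, it therefore also proves the thesis's bounds for hypothesis sets with a fixed scoring function.

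## 4 Predictor-Rejector Multi-Class Abstention

### 4.1 Surrogate Losses

Now $h\in\mathcal H$ scores the $n$ labels, and a real-valued rejector $r\in\mathcal R$ decides whether to abstain. For $\alpha>0$, the target and surrogate losses are
$$
\begin{aligned}
\mathsf L_{\rm abs}(h,r,x,y)&=1_{\mathsf h(x)\ne y}1_{r(x)>0}+c\,1_{r(x)\le0},\\
\mathsf L(h,r,x,y)&=\ell(h,x,y)\,e^{\alpha r(x)}+\lambda c\,e^{-\alpha r(x)}.
\end{aligned}
$$
The thesis considers three choices of $(\ell,\lambda)$, where $\rho>0$ and $t_+=\max\{t,0\}$:

1. *Mean absolute error:* $\ell=1-s_y$ and $\lambda=1$.
2. *$\rho$-margin:* $\ell=\min\{1,(1-\rho_h(x,y)/\rho)_+\}$ and $\lambda=1$, with $\rho_h(x,y)=h(x,y)-\max_{y'\ne y}h(x,y')$.
3. *Constrained $\rho$-hinge:* $\ell=\sum_{y'\ne y}(1+h(x,y')/\rho)_+$ and $\lambda=n$. For this loss, the score vectors range over the hyperplane $\sum_yh(x,y)=0$.

### 4.2 $(\mathcal H,\mathcal R)$-Consistency Bounds

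**Theorem 2 (Single-stage predictor-rejector surrogates).** *Let $\mathcal H$ be symmetric and complete, and let $\mathcal R$ be complete. For every $(h,r)\in\mathcal H\times\mathcal R$ and every distribution,*
$$
\operatorname{Reg}_{\mathsf L_{\rm abs}}(h,r)\le\Gamma\big(\operatorname{Reg}_{\mathsf L}(h,r)\big),
$$
*where $\Gamma$ is given in the middle column below.*

| $\ell$ | $\Gamma(t)$ | Bound in Mao (2025) |
|---|---|---|
| Mean absolute error | $\sqrt{5t}$ | $\max\{2n\sqrt t,\ nt\}$ |
| $\rho$-margin | $2\sqrt t$ | $\max\{2\sqrt t,\ t\}$ |
| Constrained $\rho$-hinge | $\sqrt{5t/n}$ | $\max\{2\sqrt{nt},\ t\}$ |

Since $n\ge2$, each $\Gamma$ is at most the function to its right, so the original theorem follows.

The proof is in Appendix B. Each of the three losses, divided by $\lambda$, dominates the error of a randomized classifier whose most likely output is $\mathsf h(x)$. This controls the predictor. A perfect square controls the rejector, and Cauchy–Schwarz combines the two.

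## 5 Multi-Expert Deferral

There are $n_e$ experts, and deferring to expert $j$ costs $c_j(x,y)\in[\underline c_j,\overline c_j]$, with $\underline c_j\ge0$. We say that $\ell$ is *$\Gamma$-consistent on $\mathcal G$* if $\Gamma:\mathbb R_+\to\mathbb R_+$ is non-decreasing and concave, and
$$
\operatorname{Reg}_{\ell_{0\text{-}1}}(g)\le\Gamma(\operatorname{Reg}_\ell(g))
$$
for all $g\in\mathcal G$ and all distributions on inputs and actions. Here $\ell_{0\text{-}1}$ is the zero-one loss.

In Sections 5.1 and 5.2, we assume $\overline c_j\le1$ and put $Q=n_e+1-\sum_j\underline c_j$. All proofs for this section are in Appendix C.

### 5.1 Single-Stage Scenario

Action $n+j$ defers to expert $j$. The target and surrogate losses are
$$
\mathsf L_{\rm def}=1_{\mathsf h(x)\ne y}1_{\mathsf h(x)\le n}+\sum_jc_j1_{\mathsf h(x)=n+j},
\qquad
\mathsf L=\ell(h,x,y)+\sum_j(1-c_j)\,\ell(h,x,n+j).
$$

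**Theorem 3 (Single-stage deferral).** *If $\ell$ is $\Gamma$-consistent on $\mathcal H$, then for all $h\in\mathcal H$ and all distributions,*
$$
\operatorname{Reg}_{\mathsf L_{\rm def}}(h)\le Q\,\Gamma\big(\operatorname{Reg}_{\mathsf L}(h)/Q\big).
$$

The thesis has the denominator $n_e+1-\sum_j\overline c_j\le Q$, so its bound follows. For linear $\Gamma$, the two factors cancel.

For cross-entropy losses, the proof of Theorem 1 applies directly and gives more.

**Proposition 4 (Cross-entropy deferral surrogates).** *If $\mathcal H$ is symmetric and complete and $\ell=\ell_\mu$, then*
$$
\operatorname{Reg}_{\mathsf L_{\rm def}}(h)\le\Gamma_{\mu,\,n+n_e,\,2}\big(\operatorname{Reg}_{\mathsf L}(h)\big).
$$

For the logistic loss, this is $2\sqrt t$ for any number of experts. The thesis tabulates $\sqrt2\,(n_e+1)\sqrt t$, and Montreuil et al. (2026) record $\sqrt{2(n_e+1)t}$.

### 5.2 Two-Stage Scenario

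A predictor $h\in\mathcal H$ is learned first. A router $g\in\mathcal G_h$ then selects an action in $\{0,\dots,n_e\}$, where $0$ means using $h$. The losses are
$$
\mathsf L_{\rm def}=1_{\mathsf h(x)\ne y}1_{\mathsf g(x)=0}+\sum_jc_j1_{\mathsf g(x)=j},
\qquad
\mathsf L_h=1_{\mathsf h(x)=y}\,\ell_2(g,x,0)+\sum_j(1-c_j)\,\ell_2(g,x,j).
$$
In the score-based setting, $g(x,0)=\max_yh(x,y)$. In the predictor-rejector setting, $g(x,0)=0$ and $\mathcal G_h$ does not depend on $h$.

**Theorem 5 (Two-stage deferral).** *Let $\ell_1$ be $\Gamma_1$-consistent on $\mathcal H$, and let $\ell_2$ be $\Gamma_2$-consistent on $\mathcal G_h$. Suppose that the set of available actions $\{\mathsf g(x):g\in\mathcal G_{h'}\}$ is the same for all $h'\in\mathcal H$, at each $x$. Then for all $g\in\mathcal G_h$ and all distributions,*
$$
\operatorname{Reg}_{\mathsf L_{\rm def}}(h,g)\le\Gamma_1\big(\operatorname{Reg}_{\ell_1}(h)\big)+Q\,\Gamma_2\big(\operatorname{Reg}_{\mathsf L_h}(g)/Q\big).
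$$

Here too, the thesis has a smaller denominator, namely $\sum_j(1-\overline c_j)$.

The condition on actions is automatic in the predictor-rejector setting. In the score-based setting, the thesis does not state it, but its proof takes every action to be available. Some such condition is necessary. Take one input with sure label $1$, and one expert with cost $1/2$ whose score is fixed at $0$. Among unrestricted predictors, the scores $(-1,-\tau)$ with $\tau>1$ lead to deferral and have target regret $1/2$. Yet both logistic regrets tend to zero as $\tau\to\infty$.

### 5.3 Regression

Let $h$ be a regression function whose loss $c_0=L(h(x),y)$ lies in $[0,\overline l]$. Let $r\in\mathcal R$ score the actions $\{0,\dots,n_e\}$. The losses are
$$
\mathsf L_{\rm def}=c_{\mathsf r(x)},\qquad
\mathsf L=\sum_{j=0}^{n_e}\Big(\sum_{k\ne j}c_k\Big)\ell(r,x,j)-(n_e-1)c_0 ,
$$
where $k$ also ranges over $\{0,\dots,n_e\}$. The set $\mathcal R$ is *regular* if every action is available at every input.

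**Theorem 6 (Regression with deferral).** *Let $\mathcal R$ be regular, and let $\ell\ge\ell_{0\text{-}1}$ be $\Gamma$-consistent on $\mathcal R$. Put $Q=n_e(\overline l+\sum_{j\ge1}\overline c_j)$. For all $(h,r)\in\mathcal H\times\mathcal R$ and all distributions,*
$$
\operatorname{Reg}_{\mathsf L_{\rm def}}(h,r)\le Q\,\Gamma\big(\operatorname{Reg}_{\mathsf L}(h,r)/Q\big).
$$

The thesis treats $\Gamma(t)=\beta t^\alpha$, $\alpha\in(0,1]$, and obtains $\max\{t,Q^{1-\alpha}\beta t^\alpha\}$. Theorem 6 shows that the second term suffices.

## 6 Conclusion

The two principal abstention bounds of Mao (2025) follow from elementary estimates: a linear bound along a transfer of softmax mass, and Cauchy–Schwarz after a comparison with a randomized classifier. The same estimates remove the growth in the number of classes from the predictor-rejector bounds, and the growth in the number of experts from the logistic deferral bound. We have not revisited the remaining results of the thesis, such as realizable consistency.

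## Appendix A. Proof for Score-Based Abstention (Theorem 1)

**Lemma 7 (Mass transfer).** *Let $q\in\mathbb R_+^N$ satisfy $q_i+q_j\le B$ for all $i\ne j$. Define $F(s)=\sum_yq_y\varphi(s_y)$ on positive probability vectors. If $s_j$ is a largest coordinate of $s$, then*
$$
\max_yq_y-q_j\le\Gamma_{\mu,N,B}\big(F(s)-\inf F\big).
$$

*Proof.* Let $i$ maximize $q$, and write
$$
a=q_i,\quad b=q_j,\quad u=s_i,\quad v=s_j,\quad \Delta=F(s)-\inf F.
$$
We may assume $a>b$. Then $i\neq j$, so $u\le v$, $u\le1/2$ and $v\ge1/N$. Moving mass $\delta\in[0,v)$ from $j$ to $i$ lowers $F$ by at most $\Delta$. Hence
$$
\Delta\ge\int_0^\delta\big[a(u+t)^{\mu-2}-b(v-t)^{\mu-2}\big]\,dt.\tag{2}
$$

**The case $\mu\ge2$.** Use $(u+t)^{\mu-2}\ge t^{\mu-2}$ and let $\delta\uparrow v$. This gives $\Delta\ge(a-b)v^{\mu-1}/(\mu-1)$, and the claim follows from $v\ge1/N$.

**The case $\mu<2$.** Put
$$
\nu=2-\mu,\qquad\kappa=\max\{1,\nu\},\qquad\theta=\frac{a-b}{\kappa(a+b)}\le\frac1\kappa .
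$$
For $0\le t<\theta$, we have
$$
\Big(\frac{1+t}{1-t}\Big)^{\nu}\le\frac{1+\kappa t}{1-\kappa t}
\qquad\text{and}\qquad
(1+t)^{-\nu}\ge1-\kappa t .
$$
After taking logarithms, the first inequality reads $\nu\operatorname{artanh}t\le\operatorname{artanh}(\kappa t)$. It holds because $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$. The second follows from Bernoulli's inequality. Applying them in turn gives
$$
\frac a{(1+t)^{\nu}}-\frac b{(1-t)^{\nu}}
\ \ge\ \frac{a(1-\kappa t)-b(1+\kappa t)}{(1+t)^{\nu}(1-\kappa t)}
\ \ge\ a-b-\kappa(a+b)t,\tag{3}
$$
where the last step uses that the numerator is positive for $t<\theta$.

Take any $m\in[u,v]$ and $\delta<m\theta$. Replacing both $u$ and $v$ by $m$ can only decrease the integrand in (2). Rescale $t$ by $m$, apply (3), and let $\delta\uparrow m\theta$:
$$
\Delta\ge m^{\mu-1}\int_0^\theta\big[a-b-\kappa(a+b)t\big]\,dt
=\frac{m^{\mu-1}(a-b)^2}{2\kappa(a+b)}
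\ge\frac{m^{\mu-1}(a-b)^2}{2\kappa B}.
$$
For $\mu<1$, choose $m=u\le1/2$ to get $(a-b)^2\le B\,2^\mu(2-\mu)\Delta$. For $1\le\mu<2$, choose $m=v\ge1/N$ to get $(a-b)^2\le2BN^{\mu-1}\Delta$. ∎

*Proof of Theorem 1.* Fix $x$ and let $q=(p_1,\dots,p_n,1-c)$, whose entries sum to $2-c$. The target conditional risk is $1-q_{\mathsf h(x)}$, and the surrogate conditional risk is $F(s)$. As $h$ ranges over $\mathcal H$, the softmax $s$ ranges over all positive probability vectors. The two calibration gaps are therefore $\max_yq_y-q_{\mathsf h(x)}$ and $F(s)-\inf F$. Apply Lemma 7 with $j=\mathsf h(x)$, and then (1). ∎

## Appendix B. Proof for Predictor-Rejector Abstention (Theorem 2)

Fix $x$, and write
$$
j=\mathsf h(x),\quad P=\max_yp_y,\quad\eta=1-P,\quad D=P-p_j,\quad
G=\frac1\lambda\sum_yp_y\,\ell(h,x,y)-\eta .
$$

**The predictor.** There is a probability vector $\sigma$, with largest coordinate $\sigma_j$, such that $\ell(h,x,y)\ge\lambda(1-\sigma_y)$ for all $y$:

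- For the mean absolute error, take the softmax.
- For the $\rho$-margin loss, take the point mass at $j$.
- For the hinge loss, take $\sigma_y=(1+h(x,y)/\rho)_+/W$, where $W$ is the normalizing sum. Then $\ell=W(1-\sigma_y)$, and $W\ge n$ because the scores sum to zero.

It follows that $G\ge P-\sum_yp_y\sigma_y$. The right side equals $\sum_y\sigma_y(P-p_y)\ge\sigma_jD$. It is also at least $P-\sigma_j\ge D-\sigma_j$. Thus $D^2\le D(G+\sigma_j)\le(D+1)G$. For the $\rho$-margin loss, $\sigma_j=1$ gives the better bound $D^2\le DG$. In summary,
$$
D^2\le(D+k)\,G,\tag{4}
$$
where $k=0$ for the $\rho$-margin loss and $k=1$ otherwise.

We have shown $G\ge0$, and in fact $\inf_hG=0$. To see this, give a most likely label the score $(n-1)\tau$ and every other label the score $-\tau$. Take $\tau=\rho$ for the margin and hinge losses, and $\tau\to\infty$ for the mean absolute error.

**The rejector.** Let $z=e^{\alpha r(x)}$, which ranges over $(0,\infty)$. The surrogate conditional risk is $\lambda[(\eta+G)z+c/z]$, with infimum $2\lambda\sqrt{\eta c}$. Hence
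$$
S:=\Delta\mathcal C_{\mathsf L}/\lambda=Gz+\big(\sqrt{\eta z}-\sqrt{c/z}\big)^2 .
$$
The least target conditional risk is $\min\{\eta,c\}$. Write $T=\Delta\mathcal C_{\mathsf L_{\rm abs}}$.

If $r(x)\le0$, then $z\le1$, and
$$
T=(c-\eta)_+\le2(\sqrt c-\sqrt\eta)_+\le2\sqrt S .
$$

If $r(x)>0$, then $z>1$, so $S\ge G+w^2$ with $w=(\sqrt\eta-\sqrt c)_+$. By (4), Cauchy–Schwarz and $D+\eta\le1$,
$$
T=D+(\eta-c)_+\le\sqrt{D+k}\,\sqrt G+2\sqrt\eta\,w\le\sqrt{(D+k+4\eta)\,S}\le\sqrt{(4+k)\,S}.
$$

In both cases $T\le\sqrt{(4+k)\Delta\mathcal C_{\mathsf L}/\lambda}$, and (1) finishes the proof. ∎

## Appendix C. Proofs for Multi-Expert Deferral

### C.1 Weighted Calibration Gaps

Fix $x$ and $g\in\mathcal G$. For non-negative weights $q$ on the actions, let
$$
\Delta_\ell(q)=\sum_aq_a\ell(g,x,a)-\inf_{g'\in\mathcal G}\sum_aq_a\ell(g',x,a).
$$
For the zero-one loss, this is $\Delta_{0\text{-}1}(q)=\max_aq_a-q_{\mathsf g(x)}$, with the maximum taken over available actions.

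**Lemma 8.** *If $\ell$ is $\Gamma$-consistent on $\mathcal G$ and $\sum_aq_a\le Q$, then $\Delta_{0\text{-}1}(q)\le Q\,\Gamma(\Delta_\ell(q)/Q)$.*

*Proof.* Let $W=\sum_aq_a$. The case $W=0$ is trivial. Otherwise, apply the hypothesis to the distribution concentrated at $x$ with label probabilities $q/W$. This gives $\Delta_{0\text{-}1}(q)\le W\,\Gamma(\Delta_\ell(q)/W)$. Concavity and $\Gamma(0)\ge0$ give $W\,\Gamma(t/W)\le Q\,\Gamma(t/Q)$. ∎

### C.2 Proofs of Theorem 3 and Proposition 4

Let $q_y=p_y$ for $y\le n$, and $q_{n+j}=1-\mathbb E[c_j\mid x]$. The two conditional risks are $1-q_{\mathsf h(x)}$ and $\sum_aq_a\ell(h,x,a)$. The calibration gaps are therefore $\Delta_{0\text{-}1}(q)$ and $\Delta_\ell(q)$.

Since $\sum_aq_a\le Q$, Lemma 8 and (1) prove Theorem 3. Since every weight is at most $1$, Lemma 7 with $B=2$ and (1) prove Proposition 4. ∎

### C.3 Proof of Theorem 5

Let $q_0=p_{\mathsf h(x)}$ and $q_j=1-\mathbb E[c_j\mid x]$ for $j\geq1$, so that $\sum_aq_a\le Q$. The target conditional risk is $1-q_{\mathsf g(x)}$, and $\Delta\mathcal C_{\mathsf L_h}=\Delta_{\ell_2}(q)$.

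Let $D$ be the zero-one calibration gap of $h$. Changing the predictor raises $q_0$ by at most $D$. It changes neither the other weights nor the available actions. Therefore, by Lemma 8,
$$
\Delta\mathcal C_{\mathsf L_{\rm def}}\le D+\Delta_{0\text{-}1}(q)\le D+Q\,\Gamma_2(\Delta\mathcal C_{\mathsf L_h}/Q).
$$
Take expectations, and use Jensen's inequality and $\mathbb E_x[D]\le\Gamma_1(\operatorname{Reg}_{\ell_1}(h))$. ∎

### C.4 Proof of Theorem 6

Let $\gamma_0=\inf_{h'\in\mathcal H}\mathbb E[L(h'(x),Y)\mid x]$, and $\gamma_j=\mathbb E[c_j\mid x]$ for $j\ge1$. Put
$$
D=\mathbb E[c_0\mid x]-\gamma_0,\qquad q_j=\sum_{k\ne j}\gamma_k,\qquad M=\sum_{j\ge1}\ell(r,x,j)-(n_e-1).
$$
The two conditional risks are
$$
\gamma_{\mathsf r(x)}+D\,1_{\mathsf r(x)=0}
\qquad\text{and}\qquad
\sum_{j\ge0}q_j\ell(r,x,j)-(n_e-1)\gamma_0+DM.
$$
We have $\inf_hD=0$, and $M\ge0$ because $\ell\ge\ell_{0\text{-}1}$. The calibration gaps are thus
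$$
T=\Delta_{0\text{-}1}(q)+D\,1_{\mathsf r(x)=0},\qquad S=\Delta_\ell(q)+DM .
$$
If $\mathsf r(x)=0$, then every term of the sum defining $M$ is at least $1$, so $M\ge\ell(r,x,k)$ for each $k\ge1$.

With $\mathbf e_k$ denoting the $k$th unit vector, define
$$
q'=\begin{cases}
q&\text{if }\mathsf r(x)\ne0,\\
q+D\,\mathbf e_k&\text{if }\mathsf r(x)=0\text{ and some }k\ge1\text{ maximizes }q,\\
D\,\mathbf e_1&\text{otherwise.}
\end{cases}
$$
In each case, regularity gives $\Delta_{0\text{-}1}(q')=T$. Since $\ell\ge0$, adding $D\,\mathbf e_k$ to a weight vector raises $\Delta_\ell$ by at most $D\,\ell(r,x,k)$. Hence $\Delta_\ell(q')\le S$. Finally,
$$
\sum_aq'_a\le n_e\sum_{k\ge0}\gamma_k+D\le Q.
$$
Lemma 8 applied to $q'$ gives $T\le Q\,\Gamma(S/Q)$, and (1) finishes the proof. ∎
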